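# The Cost of an Unmeasured Exosystem: Record Lengths for Data-Driven Output Regulation under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent data-driven regulators remove an unmeasured exogenous signal from the data by a linear constraint. For a single-input plant of order $n$ and an exosystem of order $\nu$, the resulting rank condition asks for $n+\nu+1$ samples. We show that noise can turn this sum into a product. We consider single-input single-output plants with measured state, linear time-invariant regulators, and a known non-derogatory exosystem with spectrum on the unit circle. Inputs are bounded by $1$ and noise by $\mathrm e^{-L}$. The plants have condition number at most $\kappa$, with $\kappa\ge n+5$, and $L$ exceeds a large multiple of $\ln(n\nu\kappa)$. For every such exosystem, the shortest experiment that certifies a regulator has length of order $n+N(r)/r$. Here $r=\min\{1,L/n\}$, and $N(r)$ is the largest number of exosystem eigenvalues on an arc of length $r$. If $\ln(n\nu\kappa)\ll L\ll\min\{n,\nu\}$, the length for the worst exosystem is $(\pi/2+o(1))\,n\nu/L$. The lower bounds cover adaptive experiments. The upper bounds are attained by plant-independent inputs and one linear matrix inequality. For a periodic disturbance, the obstruction persists under white Gaussian noise, even if the plant is known to be one of two well-conditioned filters.

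**Index Terms.** Data-driven control, output regulation, experiment design, persistency of excitation, lower bounds.

## I. Introduction

A regulator must reject signals that are already present while the plant is being tested. In [1], Mao, Williams, Mylvaganam and Scarciotti design regulators from such tests without measuring the exogenous signal. They generate a virtual trajectory $\mathcal W$ of the exosystem and use only combinations of data samples that lie in $\ker\mathcal W$. With exact data this costs one extra sample per exosystem state. For noisy data, they point to the robust designs of [2].

In this article we determine what the unmeasured signal costs when there is noise. The difficulty is that a regulator needs the response of the plant at the exosystem frequencies, and these are the frequencies that the constraint removes. We first review the related literature.

*Data-Driven Regulation:* The internal model principle [3], [4] reduces regulation to the stabilisation of a cascade. Data informativity [5] was applied to regulation with a measured exogenous signal in [6]. The removal of an unmeasured signal by a kernel constraint is due to [7] in continuous time. It was developed in discrete time in [1] and, for input-output data, in [8]. Designs from noisy data appear in [9], [10]. These works give conditions under which a given record yields a regulator. To the best of our knowledge, they do not determine how long a noisy record must be.

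*Experiment Length:* Without an exosystem, the amount of exact data needed for identification is well understood [11], [12]. Quantitative persistency of excitation was developed in [13], [14]. Lower bounds for noisy data are known for identification [15], for learning controllers [16], [17], and for the duration of experiments for robust stabilisation [18]. Our bounds have a different cause. They apply to a perfectly conditioned delay line with measured state, and they are governed by the spectrum of the exosystem.

Our tools come from harmonic analysis. Local frequency density is the classical measure of difficulty in sampling [19] and super-resolution [20]. We use polynomials that peak at one point and vanish on a separated set, as in [21], and we multiply them over separated subsets, as in [22]. The constant $\pi/2$ comes from the Dolph–Chebyshev window [23] and the sharp Remez inequality [24].

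**Contributions.** The results concern single-input single-output plants with measured state and linear time-invariant regulators. The exosystem is known, non-derogatory, and has its spectrum on the unit circle. Inputs are bounded by $1$. In (I) and (II) the noise is bounded by $\mathrm e^{-L}$, and the plants have condition number at most $\kappa$ (Definition 2), with $\kappa\ge n+5$.

- (I) Let $L$ exceed a large absolute multiple of $\ln(n\nu\kappa)$. For *every* exosystem we determine, up to absolute constants, the shortest experiment that certifies a regulator (Theorem 11). Its length is of order $n+\nu$ for evenly spread frequencies and $n+\nu\max\{1,n/L\}$ for polynomial references.
- (II) If $\ln(n\nu\kappa)\ll L\ll\min\{n,\nu\}$, the length for the worst exosystem is $(\pi/2+o(1))\,n\nu/L$ (Theorem 12).
- (III) For a periodic disturbance, with $n$ even and $\nu$ odd, we prove a corresponding lower bound under white Gaussian noise. It covers randomised adaptive procedures that only have to choose between two known, well-conditioned plants (Theorem 7).
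- (IV) The lengths in (I) and (II) are attained by a maximal-length binary sequence and by a random input, respectively. The design uses the kernel constraint of [1] and one linear matrix inequality (LMI). In these regimes, discarding the row space of $\mathcal W$ therefore costs only a constant factor in (I), and nothing to first order in (II).

**Organisation.** Section II states the problem and recalls three inequalities. Section III proves the lower bounds. Section IV gives the matching designs and the two main theorems. Both sections end with an example. Section V concludes, and the appendices contain two auxiliary constructions.

**Notation.** The imaginary unit is $\iota$, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of eigenvalues of $S$ is $\lambda(S)$, and $\sigma_j$ is the $j$-th largest singular value. Sequences are indexed from $0$. We write $X_-=[x(0)\ \cdots\ x(T-1)]$ and $X_+=[x(1)\ \cdots\ x(T)]$, and likewise for other signals. The symbols $\mathsf C_1,\mathsf C_2,\dots$ denote absolute constants larger than $1$.

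The space of complex polynomials of degree at most $m$ is $\mathcal P_m$. For $c=\sum_jc_jz^j\in\mathcal P_m$, $\|c\|_2$ is the norm of the coefficient vector and $\|c\|_\infty$ is the maximum of $|c|$ on the unit circle. The polynomial with conjugate coefficients is $\bar c$. For $u\in\mathbb C^T$, let $\hat u(\theta)=\sum_ku(k)\mathrm e^{-\iota k\theta}$ and define $c\star u\in\mathbb C^{T-m}$ by

$$
(c\star u)(k)=\sum_{j=0}^m c_ju(k+j)=\frac1{2\pi}\int_{-\pi}^{\pi}c(\mathrm e^{\iota\theta})\hat u(\theta)\mathrm e^{\iota k\theta}\,d\theta. \tag{1}
$$

Then $\|c\star u\|\le\|c\|_\infty\|u\|$ and $(gc)\star u=g\star(c\star u)$.

## II. Preliminaries

### A. Regulation with an Unmeasured Exogenous Signal

Consider the exosystem $\omega(k+1)=S\omega(k)$ and the plant

$$
\begin{bmatrix}x(k+1)\\ e(k)\end{bmatrix}
=M\begin{bmatrix}x(k)\\ u(k)\end{bmatrix}+\begin{bmatrix}E\\F\end{bmatrix}\omega(k)+d(k),
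\qquad M=\begin{bmatrix}A&B\\C&D\end{bmatrix}. \tag{2}
$$

Here $x(k)\in\mathbb R^n$ with $n\ge2$, $\omega(k)\in\mathbb R^\nu$, and the input $u$ and the error $e$ are scalar. The noise is $d=\operatorname{col}(d_x,d_e)$. Measurement noise can be absorbed into $d$, as in [1]. The matrices $M,E,F$ and the vector $\omega(0)$ are unknown.

**Assumption 1.** The matrix $S$ is known, real and non-derogatory, and its eigenvalues lie on the unit circle.

This assumption holds throughout. Jordan blocks are allowed. The rank condition of [1] already forces $S$ to be non-derogatory.

A *regulator* is any finite-dimensional system

$$
\chi(k+1)=A_c\chi(k)+B_xx(k)+B_ee(k),\qquad u(k)=C_c\chi(k)+K_xx(k).
$$

It *regulates* the plant if, for $d\equiv0$:

- (O1) the closed loop is exponentially stable when $\omega\equiv0$;
- (O2) $e(k)\to0$ for all initial conditions.

Let $s(z)=\det(zI-S)$. Fix a controllable single-input pair $(\Phi,\Psi)$ with $\det(zI-\Phi)=s(z)$. If the law

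$$
\xi(k+1)=\Phi\xi(k)+\Psi e(k),\qquad u(k)=K_xx(k)+K_\xi\xi(k) \tag{3}
$$

achieves (O1), then it achieves (O2) for all $E$ and $F$ [3], [4]. The dynamic state-feedback regulator of [1] has this form.

Let $\mathcal S_T\subseteq\mathbb C^T$ consist of the first $T$ samples of the solutions of the recurrence with characteristic polynomial $s$. This space is closed under conjugation, and $c\star\mathcal S_T\subseteq\mathcal S_{T-m}$ for $c\in\mathcal P_m$. It is the row space of $\mathcal W=[z^*\ Sz^*\ \cdots\ S^{T-1}z^*]$, for any real cyclic vector $z^*$. The design of [1] assumes that

$$
\operatorname{rank}\operatorname{col}(X_-,U_-,\mathcal W)=n+\nu+1. \tag{4}
$$

### B. The Shortest Informative Experiment

Fix a noise level $\epsilon=\mathrm e^{-L}$. Noise is *admissible* if $\|d(k)\|\le\epsilon$ for all $k$.

**Definition 1.** An *experiment of length $T$* chooses each $u(k)\in[-1,1]$, $k<T$, as a function of $x(0),\dots,x(k)$ and $e(0),\dots,e(k-1)$. A plant of order $n$ is *consistent* with the data if (2) holds for some $\omega(0)$ and some admissible noise. Following [5], the data are *informative* if a single regulator regulates every consistent plant.

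Some plants are hard to learn without any exosystem [15]. To isolate the effect of $S$, we bound the conditioning of the plant. Let

$$
a(z)=\det(zI-A),\qquad \mathcal N(z)=\operatorname{col}\big(\operatorname{adj}(zI-A)B,\ a(z)\big).
$$

**Definition 2.** A plant has *condition number at most $\kappa$*, written $\Sigma\in\mathcal C_\kappa$, if the following hold.

- (C1) On the unit circle, $|a(z)|\le\kappa$ and $\|\operatorname{adj}(zI-A)\|\le\kappa$. Moreover, $\|y^\top\mathcal N\|_2\ge\|y\|/\kappa$ for all $y\in\mathbb R^{n+1}$.
- (C2) Some law (3) achieves (O1) and makes the $H_\infty$ norm from $d$ to $\operatorname{col}(x,u)$ at most $\kappa$.

Condition (C1) quantifies controllability, and (C2) says that a robust regulator exists. Every controllable plant that satisfies the usual non-resonance condition lies in some $\mathcal C_\kappa$, stable or not.

**Definition 3.** The *record length* $T^\star=T^\star(S,n,\kappa,\epsilon)$ is the least $T$ for which some experiment of length $T$ gives informative data for every plant in $\mathcal C_\kappa$, all $x(0)$ and $\omega(0)$, and every admissible noise.

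We denote by $N_S(r)$ the largest number of eigenvalues of $S$, counted with multiplicity, on a closed arc of length $r$.

### C. Polynomial Inequalities

Let $\mathfrak T_m$ be the Chebyshev polynomial of degree $m$. Since $\operatorname{arccosh}(\sec t)=\int_0^t\sec$, we have

$$
\tfrac12\mathrm e^{mt}\le\mathfrak T_m(\sec t)\le\mathrm e^{mt\sec t},\qquad 0\le t<\pi/2. \tag{5}
$$

For $0<\rho<\pi$, the Dolph–Chebyshev window [23] is the real polynomial $\varphi_{m,\rho}\in\mathcal P_m$ given by

$$
\varphi_{m,\rho}(\mathrm e^{\iota\theta})=\mathrm e^{\iota m\theta/2}\,
\frac{\mathfrak T_m\big(\cos(\theta/2)/\cos(\rho/2)\big)}{\mathfrak T_m(\sec(\rho/2))}.
$$

By (5), it satisfies

$$
\varphi_{m,\rho}(1)=1=\|\varphi_{m,\rho}\|_\infty,\qquad
|\varphi_{m,\rho}(\mathrm e^{\iota\theta})|\le2\mathrm e^{-m\rho/2}\quad(\rho\le|\theta|\le\pi). \tag{6}
$$

We use Bernstein's inequality freely, together with the following known results.

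**Lemma 1.**

1. (Tikhonov and Yuditskii [24, Theorem 1.2].) Let $c\in\mathcal P_m$ and $0<t<\pi/2$. If $|c|\le1$ on the unit circle outside a set of measure at most $4t$, then $\|c\|_\infty\le\mathfrak T_m(\sec t)$.
2. (Kovrijkine [25, Theorem 1].) Let a measurable set $\mathcal A\subseteq\mathbb R$ fill at least half of every interval of length $r$. If the Fourier transform of $f\in L^2(\mathbb R)$ is supported in an interval of length $b$, then $\|f\|_{L^2(\mathcal A)}\ge\mathrm e^{-\mathsf C_1(rb+1)}\|f\|_{L^2(\mathbb R)}$.
3. (Montgomery and Vaughan [26].) If points $\lambda_i$ of the unit circle have angular separation at least $r$, then $\sum_{k<m}|\sum_iy_i\lambda_i^k|^2\ge(m-2\pi/r)\sum_i|y_i|^2$ for all complex $y_i$.

## III. Records That Are Too Short

In this section we construct filters whose response to every input is almost an exogenous signal. Adding such a filter to a plant is invisible in the data, but it changes the response at an exosystem frequency.

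### A. Problem Formulation

Let $(A,B)$ describe the delay line

$$
x_i(k+1)=x_{i+1}(k)\quad(i<n),\qquad x_n(k+1)=u(k).
$$

Let $E=0$, and fix $F$ such that $(S,F)$ is observable. For a real $b\in\mathcal P_n$, let $\Sigma[b]$ be the plant with $[C\ D]=[b_0\ \cdots\ b_n]$. Its transfer function is $W(z)=b(z)/z^n$.

Suppose that $x(0)=0$ and $d_x\equiv0$, and let $w\in\mathbb R^{T+n}$ be the input preceded by $n$ zeros. Then

$$
e=b\star w+F\omega+d_e,\qquad\|w\|\le\sqrt T, \tag{7}
$$

and the state trajectory does not depend on $b$. By observability, $F\omega$ can be any real element of $\mathcal S_T$.

**Lemma 2.** Every $\Sigma[b]$ satisfies (C1) with $\kappa=n$. Moreover, $\Sigma[z^n]\in\mathcal C_{n+5}$ for every $S$.

*Proof.* We have $a(z)=z^n$, $\mathcal N(z)=\operatorname{col}(1,z,\dots,z^n)$, and $\|(zI-A)^{-1}\|\le n$ on the unit circle. This gives (C1).

For $b=z^n$ we have $e=u+d_e$ when $\omega\equiv0$. Take $K_x=0$ and $t=4^{-1/\nu}$. Choose $K_\xi$ so that $\Phi+\Psi K_\xi$ has the characteristic polynomial $s_t(z)=\prod(z-t\lambda)$, where $\lambda$ runs over the roots of $s$. Then $u=(s/s_t-1)d_e$. On the unit circle, $|z-t\lambda|^2=(1-t)^2+t|z-\lambda|^2$, so $|s/s_t|\le2$. The gain from $d$ to $\operatorname{col}(x,u)$ is therefore at most $(n^2+9(n+1))^{1/2}\le n+5$. ∎

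The *nominal data* of an experiment are those produced by $\Sigma[z^n]$ with $x(0)=0$, $\omega(0)=0$ and $d\equiv0$. We ask when these data fail to be informative.

**Lemma 3.** Let $c\in\mathcal P_n$ be real, with $c(\lambda)=\lambda^n$ for some $\lambda\in\lambda(S)$. If the nominal data satisfy $\operatorname{dist}(c\star w,\mathcal S_T)\le\epsilon$, then they are not informative.

*Proof.* Write $c\star w=f+v$, with $f\in\mathcal S_T$ real and $\|v\|\le\epsilon$. The recorded error is

$$
z^n\star w=(z^n-c)\star w+f+v.
$$

By (7), the plant $\Sigma[z^n-c]$ is consistent with the data. Its transfer function vanishes at $\lambda$.

Suppose that a regulator achieves (O1) for this plant. Let $\omega(k)=\lambda^k\omega_0$, with $\omega_0$ an eigenvector of $S$ for $\lambda$. The closed loop has a solution proportional to $\lambda^k$, and along it $e(k)=\lambda^kF\omega_0$. Observability gives $F\omega_0\ne0$. Hence (O2) fails for the real or the imaginary part of this solution. ∎

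### B. Filters Masked by the Exosystem

**Definition 4.** A polynomial $c\in\mathcal P_n$ is *$\alpha$-masked* if $\operatorname{dist}(c\star w,\mathcal S_T)\le\alpha\|w\|$ for all $w\in\mathbb C^{T+n}$.

For an integer $Q>\nu$, let $S_Q$ have the simple eigenvalues $\mathrm e^{2\pi\iota j/Q}$ with $|j|<\nu/2$, together with $-1$ if $\nu$ is even. For odd $\nu$, it generates a constant and the first $(\nu-1)/2$ harmonics of a disturbance of period $Q$. Let $\Pi$ be the orthogonal projector of $\mathbb C^Q$ onto the Fourier modes with $|j|<\nu/2$, and put

$$
\varphi_Q=\varphi_{n,\pi\nu/Q},\qquad\alpha_Q=2\exp\Big(-\frac{\pi n\nu}{2Q}\Big).
$$

**Lemma 4.** Let $S=S_Q$ and $T\le Q-n$. For every $w\in\mathbb C^{T+n}$, the sequence $\varphi_Q\star w$ consists of the first $T$ entries of a vector $\tilde y\in\mathbb C^Q$ with

$$
\|\tilde y\|\le\|w\|,\qquad\|(I-\Pi)\tilde y\|\le\alpha_Q\|w\|.
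$$

In particular, $\varphi_Q$ is $\alpha_Q$-masked.

*Proof.* Pad $w$ with zeros to length $Q$ and extend it periodically. Filter the result by $\varphi_Q$, and let $\tilde y$ be one period of the output. Its first $T$ entries equal $\varphi_Q\star w$, because $T+n\le Q$. The filter multiplies the $j$-th Fourier coefficient by $\varphi_Q(\mathrm e^{2\pi\iota j/Q})$, so both bounds follow from (6). Finally, the first $T$ entries of $\Pi\tilde y$ form an element of $\mathcal S_T$. ∎

Any cluster of eigenvalues has a similar effect.

**Lemma 5.** Let $0<\rho\le1$ and $T\le N_S(\rho)/(15\rho)$. There exist $\lambda\in\lambda(S)$ and a real $c\in\mathcal P_n$ such that $c(\lambda)=\lambda^n$ and $c$ is $\alpha$-masked, with

$$
\alpha=6\mathrm e^{-n\rho/6}+3\sqrt T\,\mathrm e^{-15T\rho}.
$$

*Proof.* Put $N=N_S(\rho)$. Take eigenvalues $\mathrm e^{\iota\theta_1},\dots,\mathrm e^{\iota\theta_N}$, listed with multiplicity, such that $|\theta_i-\theta_1|\le\rho$. Put $\lambda=\mathrm e^{\iota\theta_1}$.

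For each $k<T$, let $f_\theta(k)$ be the Hermite interpolation polynomial of $\theta\mapsto\mathrm e^{\iota k\theta}$ at these nodes. As a function of $k$, it is a combination of the sequences $k^j\mathrm e^{\iota k\theta_i}$, with $j$ less than the multiplicity of $\theta_i$. Hence $f_\theta\in\mathcal S_T$. For $|\theta-\theta_1|\le\rho$, the Hermite–Genocchi formula gives

$$
|\mathrm e^{\iota k\theta}-f_\theta(k)|\le\frac{(2\rho T)^N}{N!}\le\Big(\frac{2\mathrm e}{15}\Big)^N\le\mathrm e^{-N}\le\mathrm e^{-15T\rho}. \tag{8}
$$

Let $m=\lfloor n/2\rfloor\ge n/3$ and $g(z)=\lambda^m\varphi_{m,\rho}(z/\lambda)$, and take any $p\in\mathcal P_{n-m}$. Split the integral (1) for $(gp)\star w$ at $|\theta-\theta_1|=\rho$. By (6), the outer part has norm at most $2\mathrm e^{-n\rho/6}\|p\|_\infty\|w\|$. In the inner part, replace $\mathrm e^{\iota k\theta}$ by $f_\theta(k)$. This yields an element of $\mathcal S_T$, and by (8) it changes each entry by at most $\mathrm e^{-15T\rho}\|p\|_\infty\|w\|$. Thus $gp$ is $(\|p\|_\infty\alpha/3)$-masked. By conjugation, so is $\bar gp$.

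Now set

$$
c=z^n-z^{n-2m}(z^m-g)(z^m-\bar g)=z^{n-2m}\big(z^mg+(z^m-g)\bar g\big).
$$

The first expression shows that $c$ is real and that $c(\lambda)=\lambda^n$. The second shows that $c$ is $\alpha$-masked. ∎

**Theorem 6.** No experiment of length $T$ has informative nominal data in any of the following cases.

1. $T\le\max\{n-1,\nu\}$.
2. $S=S_Q$, $T\le Q-n$ and $\epsilon\ge\alpha_Q\sqrt T$.
3. For some $\rho\in(0,1]$, $T\le N_S(\rho)/(15\rho)$ and $\epsilon\ge6\sqrt T\,\mathrm e^{-n\rho/6}+3T\mathrm e^{-15T\rho}$.

*Proof.* We apply Lemma 3. In case 1, fix $\lambda\in\lambda(S)$ and choose real $c_0,c_1$ with $c_0+c_1\lambda=\lambda^n$. Let $c=c_0+c_1z$, regarded as an element of $\mathcal P_n$. If $T\le n-1$, then $c\star w=0$. If $T\le\nu$, then $\mathcal S_T=\mathbb C^T$. In case 2, take $\lambda=1$ and $c=\varphi_Q$, and use Lemma 4. In case 3, use Lemma 5. ∎

**Remark 1.** Theorem 6 applies to every design method, and a fortiori to those that use only input-output data. In case 2 with $\nu$ odd, the masking signal is periodic with mean square at most $1$, so no large disturbance is involved. In case 3, the required $\omega(0)$ may be large. The setting of [1], [7], [8] allows this, since it places no bound on $\omega(0)$.

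### C. White Noise and Prior Knowledge

The proof above uses worst-case noise and a resonant alternative plant. For the periodic exosystem, neither is needed.

Let $\nu$ be odd. Write $S_Q$ as the direct sum of $1$ and plane rotations, and take $F=[1\ \ \sqrt2\ \ 0\ \cdots\ \sqrt2\ \ 0]$. A *procedure* is a possibly randomised experiment followed by a possibly randomised choice of regulator. All its maps are assumed measurable.

**Theorem 7.** Let $n$ be even, $\nu$ odd, $S=S_Q$, $T\le Q-n$ and $\alpha_Q\le1/4$. There are two plants $\Sigma[b^0]$ and $\Sigma[b^1]$ in $\mathcal C_\kappa$, with $\kappa=30n^{3/2}$, that have the following properties.

1. Their transfer functions satisfy $1/5\le|W_i|\le3$ on the unit circle.
2. Let $x(0)=0$ and $d_x\equiv0$. Let $\omega(0)$ be centred Gaussian with covariance $100I$. Let $d_e$ be independent white Gaussian noise with standard deviation $\varsigma\ge10\alpha_Q\sqrt T$. Then every procedure of length $T$ fails, with probability more than $2/5$, to regulate one of the two plants.

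*Proof.* Appendix B constructs $b^0$ and $b^1=b^0-2\varphi_Q$, with $W_0(1)=1$ and $W_1(1)=-1$. It also proves item 1 and membership of $\mathcal C_\kappa$.

We first show that no regulator serves both plants. This is the classical sign obstruction of integral control [27]. Connect a regulator to the delay line, and regard $e$ as an external input. Let $p$ be the characteristic polynomial of this system, and let $q/p$ be its transfer function from $e$ to $u$. The polynomials $p$ and $q$ do not depend on $i$.

Closing the loop with $\Sigma[b^i]$ gives the monic characteristic polynomial $p_i=p-W_iq$. The transfer function from $F\omega$ to $e$ is $p/p_i$. By (O1), $p_i(1)>0$. By (O2) with constant $F\omega$, $p(1)=0$. But then $p_0(1)=-q(1)=-p_1(1)$, so (O1) cannot hold for both plants.

Next we compare the laws of the data. Fix the random seed of the procedure. The state is determined by past inputs, so $u(k)$ is a function of $e(0),\dots,e(k-1)$. The sequence $F\omega+d_e$ is Gaussian. Its covariance $\Gamma$ is the leading $T\times T$ block of

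$$
\tilde\Gamma=100\,Q\,\Pi+\varsigma^2I.
$$

Write $\Gamma=RR^\top$, with $R$ lower triangular. The map $e\mapsto e-b^i\star w$ is triangular with unit diagonal. Hence the density of $e$ under $\Sigma[b^i]$ is the Gaussian density evaluated at $e-b^i\star w$.

Under $\Sigma[b^0]$, the vector $g=R^{-1}(e-b^0\star w)$ is standard Gaussian. The log-likelihood ratio is $g^\top h+\|h\|^2/2$, where $h=2R^{-1}(\varphi_Q\star w)$. The entry $h(k)$ depends only on $g(0),\dots,g(k-1)$. The Kullback–Leibler divergence is therefore $\mathbb E\|h\|^2/2$.

By Lemma 4 and a Schur complement, every input satisfies

$$
\|h\|^2\le4\,\tilde y^\top\tilde\Gamma^{-1}\tilde y\le\frac{4T}{100\,Q}+\frac{4\alpha_Q^2T}{\varsigma^2}\le0.08.
$$

By Pinsker's inequality [28], the two laws are within total variation distance $\sqrt{0.02}<0.15$. This remains true after averaging over the seed. The two success events are disjoint, so their probabilities sum to less than $1.15$. One of them is below $3/5$. ∎

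**Remark 2.** The two plants have moments $+1$ and $-1$ at $z=1$. The same records therefore cannot determine even the sign of this moment. This limits data-driven moment matching, the other problem treated in [1], when a periodic disturbance acts during the test.

### D. Numerical Example

Take $n=200$ and $\nu=101$, corresponding to a constant and fifty harmonics. For the delay line, an impulse at $k=0$ satisfies (4) with $302$ samples. Table I evaluates case 2 of Theorem 6, with the noise levels rounded up.

**Table I.** Noise levels at which no experiment has informative nominal data.

| Period $Q$ | Length $T$ at most | Noise $\epsilon$ at least |
|---|---|---|
| 502 | 302 | $1.3\times10^{-26}$ |
| 1000 | 800 | $9.4\times10^{-13}$ |
| 2000 | 1800 | $1.1\times10^{-5}$ |

In the first row, the rank condition can be met, yet noise far below double precision rules out every certified design.

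## IV. Records That Suffice

We now show that the lower bounds can be attained. The problem is first reduced to a property of the input alone.

### A. Problem Formulation

**Definition 5.** The *excitation level* of $u\in[-1,1]^T$, $T>n$, relative to $S$ is

$$
\gamma(u)=T^{-1/2}\min\big\{\operatorname{dist}(c\star u,\mathcal S_{T-n}):c\in\mathcal P_n,\ \|c\|_2=1\big\}.
$$

Without an exosystem, this is the normalised smallest singular value of a Hankel matrix, as in [13], [14]. We need a design that succeeds when $\gamma(u)$ is large compared with $\epsilon$, and inputs that make $\gamma(u)$ large.

### B. Design from an Exciting Input

Let $Z=\operatorname{col}(X_-,U_-)$, and let $P$ be the orthogonal projector onto $\ker\mathcal W$. When $ZP$ has full row rank, define

$$
G=PZ^\top(ZPZ^\top)^{-1},\qquad\hat M=\operatorname{col}(X_+,E_-)\,G. \tag{9}
$$

Then $ZG=I$ and $\mathcal WG=0$. The latter is the constraint used in [1], [7].

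**Theorem 8.** Let the data come from a plant in $\mathcal C_\kappa$ with admissible noise, and suppose that $\gamma(u)\ge5\kappa^3\epsilon$. Then (9) is well defined. Some law (3) achieves (O1) for $\hat M$ with $H_\infty$ norm from $d$ to $\operatorname{col}(x,u)$ less than $2\kappa$. Every such law regulates all consistent plants.

*Proof.* Take a unit vector $y\in\mathbb R^{n+1}$, and let $\zeta=Z^\top y$. The identity $\operatorname{adj}(zI-A)(zI-A)=a(z)I$, applied to (2), gives

$$
a\star\zeta=(y^\top\mathcal N)\star u+f+v.
$$

Here $f\in\mathcal S_{T-n}$ comes from $E\omega$. The term $v$ comes from $d_x$, and $\|v\|\le\kappa\epsilon\sqrt T$ by (C1). Since $a$ is monic, $\kappa\ge1$. Using (C1) again,

$$
\kappa\|P\zeta\|\ge\operatorname{dist}(a\star\zeta,\mathcal S_{T-n})\ge\sqrt T\big(\gamma(u)/\kappa-\kappa\epsilon\big)\ge4\kappa^2\epsilon\sqrt T.
$$

Hence $ZP$ has full row rank and $\|G\|\le1/(4\kappa\epsilon\sqrt T)$.

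Let $M'$ belong to a consistent plant, with noise matrix $D'_-$. Multiplying (2) by $G$ removes the exogenous term and gives $\hat M=M'+D'_-G$. Therefore

$$
\|\hat M-M'\|\le1/(4\kappa). \tag{10}
$$

This holds in particular for the true plant.

Changing $M$ to $M+\Delta$ amounts to feeding $\Delta\operatorname{col}(x,u)$ back into $d$. By the small-gain theorem and (10), the law in (C2) stabilises $\hat M$ with norm at most $4\kappa/3$. By the same theorem, any law that stabilises $\hat M$ with norm less than $2\kappa$ stabilises every $M'$ satisfying (10). Objective (O2) follows from the internal model. ∎

Finding the gains is a state-feedback $H_\infty$ problem, and hence an LMI [29]. Algorithm 1 collects the steps.

> **Algorithm 1.** Regulation from a noisy record.
>
> **Input:** $n$, $S$, $\kappa$, and a length $T$ supplied by the proof of Theorem 11 or 12.
>
> 1. Apply the corresponding input from Theorem 9 or 10, and record $x$ and $e$.
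> 2. Form $\mathcal W$, and compute $G$ and $\hat M$ from (9).
> 3. Solve the LMI for gains that give $\hat M$ a closed-loop norm below $2\kappa$.
>
> **Output:** The regulator (3).

### C. Excitation for a Given Exosystem

A maximal-length binary sequence takes the values $\pm1$ and has period $2^j-1$. Its periodic autocorrelation equals $-1$ at every nonzero lag. Such a sequence exists for every $j\ge2$ [30].

**Theorem 9.** Let $0<r\le1$ and $T\ge\mathsf C_2\big(n+N_S(r)/r\big)$. Let $u$ consist of $T$ samples of a maximal-length sequence with $T/4<2^j\le T/2$. Then

$$
\gamma(u)\ge\mathsf C_2^{-1}\mathrm e^{-\mathsf C_2nr}.
$$

*Proof.* Put $N=N_S(r)$ and $J=\lceil400N/r\rceil$. For large $\mathsf C_2$ we have $2J+n\le T/8$. Let $\{g_i\}$ be an orthonormal basis of the space $\mathcal G$ of multiples of $s$ in $\mathcal P_{2J-1}$. Define

$$
\mathcal K(\theta)=\sum_i|g_i(\mathrm e^{\iota\theta})|^2
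=\max\big\{|g(\mathrm e^{\iota\theta})|^2:g\in\mathcal G,\ \|g\|_2\le1\big\}\le2J.
$$

*Step 1: the set $\mathcal A=\{\mathcal K\ge J/2\}$ fills at least half of every arc $\mathcal I$ of length $r$.*

Call an eigenvalue *near* if its angular distance from $\mathcal I$ is at most $r$, and *far* otherwise. There are at most $3N$ near eigenvalues. Define $\mathcal K_0$ like $\mathcal K$, using the polynomials in $\mathcal P_{J-1}$ that vanish at the near eigenvalues with their multiplicities. Then $\mathcal K_0\le J$. The mean of $J-\mathcal K_0$ is the codimension of this space, which is at most $3N$. Hence the set $\{\mathcal K_0<J/2\}$ has measure at most $12\pi N/J<r/2$.

It remains to show that $\mathcal K\ge\mathcal K_0$ on $\mathcal I$. List the far eigenvalues, with multiplicity, in their order along the complement of $\mathcal I$. Divide them into $N$ groups according to their index modulo $N$. Any $N+1$ consecutive eigenvalues span more than $r$. So, for $\theta\in\mathcal I$, each group together with $\mathrm e^{\iota\theta}$ is $r$-separated.

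Lemma 13 in Appendix A gives, for each group, a polynomial of degree at most $400/r$ that vanishes on the group, equals $1$ at $\mathrm e^{\iota\theta}$, and has maximum modulus $1$. The product of these polynomials has degree at most $J$. Multiplying the maximiser for $\mathcal K_0(\theta)$ by this product gives an element of $\mathcal G$. The value at $\mathrm e^{\iota\theta}$ is unchanged, and the norm does not increase. This proves the claim.

*Step 2: filtering out the exosystem.*

Let $h\in\mathcal P_{2J+n-1}$. It has fewer than $2^{j-1}$ coefficients, and $h\star u$ contains a full period. The autocorrelation property gives

$$
\|h\star u\|^2\ge2^j\|h\|_2^2-|h(1)|^2\ge2^{j-1}\|h\|_2^2\ge\frac T8\|h\|_2^2.
$$

Let $c\in\mathcal P_n$, $f\in\mathcal S_{T-n}$ and $y=c\star u-f$. Since $g_i\star f=0$, we have $g_i\star y=(g_ic)\star u$. Therefore

$$
2J\|y\|^2\ge\frac1{2\pi}\int\mathcal K|\hat y|^2\ge\sum_i\|g_i\star y\|^2
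\ge\frac T8\cdot\frac1{2\pi}\int\mathcal K|c|^2\ge\frac{TJ}{16}\cdot\frac1{2\pi}\int_{\mathcal A}|c|^2. \tag{11}
$$

*Step 3: recovering $c$ from $\mathcal A$.*

Apply Lemma 1(2) to the periodic extension of $\mathcal A$ and the function $c(\mathrm e^{\iota\theta})\sin(\theta/2)/(\theta/2)$. Its spectrum lies in an interval of length $n+1$. Since $\sum_{l\in\mathbb Z}\sin^2(\theta/2)/(\theta/2+\pi l)^2=1$, we obtain

$$
\frac1{2\pi}\int_{\mathcal A}|c|^2\ge\mathrm e^{-2\mathsf C_1(nr+2)}\|c\|_2^2.
$$

Together with (11), this proves the theorem. ∎

### D. Excitation with the Sharp Exponent

The previous argument loses a constant factor in the exponent. A random input avoids this loss.

**Theorem 10.** For every $\eta\in(0,1)$ there is $K$ with the following property. Suppose that $T\ge K\max\{n,\nu\}$ and $\ell:=n\nu/T\ge K\ln T$. Fix $S$, and let $u$ be uniformly distributed on $[-1,1]^T$. Then, with probability at least $1-\mathrm e^{-\ell}$,

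$$
\gamma(u)\ge\mathrm e^{-(\pi/2+\eta)\ell}.
$$

*Proof.* We combine a small-ball estimate with a net, as in [31]. A net of all of $\mathcal P_n$ would be too large when $n\gg\nu$, so we first localise in frequency.

Put

$$
\beta=\eta/20,\quad m=\lceil\beta n\rceil,\quad j=\lceil\beta\nu\rceil,\quad n'=n+m,\quad T'=T-n'.
$$

Throughout, $K$ is large in terms of $\eta$. The hypotheses imply that $\min\{n,\nu\}\ge K\ell$ and $\ell\ge K$. Let $t=\pi(\nu+j)/(2T')$ and $\mu=1/\mathfrak T_{n'}(\sec t)$. We have $n'\le(1+2\beta)n$ and $\nu+j\le(1+2\beta)\nu$. Moreover, $T'/T$ and $\sec t$ tend uniformly to $1$ as $K\to\infty$. Thus (5) gives

$$
\mu\ge\mathrm e^{-(\pi/2+7\beta)\ell}. \tag{12}
$$

*Step 1: one filter.* We claim that every $h\in\mathcal P_{n'}$ with $\|h\|_\infty=1$ satisfies

$$
\Pr\Big(\operatorname{dist}(h\star u,\mathcal S_{T'})<\frac{\mu\,\mathrm e^{-\beta\ell}}{\sqrt2\,T}\Big)\le\mathrm e^{-\beta^2\nu\ell}. \tag{13}
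$$

By Lemma 1(1), the set $\mathcal B=\{|h|>\mu\}$ has measure at least $4t=2\pi(\nu+j)/T'$. Let $H$ be the matrix of $u\mapsto h\star u$. Then $HH^*$ is the $T'\times T'$ Toeplitz matrix with symbol $|h|^2$. It dominates $\mu^2$ times the Toeplitz matrix whose symbol is the indicator of $\mathcal B$. The latter has eigenvalues in $[0,1]$ and trace at least $\nu+j$. Its $(\nu+j)$-th largest eigenvalue is therefore at least $1/T'$. Hence $\sigma_{\nu+j}(H)\ge\mu/\sqrt T$.

Let $P'$ be the orthogonal projector onto $\mathcal S_{T'}^\perp$. Since $H-P'H$ has rank at most $\nu$, we get $\sigma_j(P'H)\ge\mu/\sqrt T$. For $R=H^*P'H$ we have $\operatorname{Re}R\succeq R/2$, and $u^\top Ru=u^\top(\operatorname{Re}R)u$ for real $u$. So there is a real $T\times j$ matrix $V$ with orthonormal columns such that

$$
\|P'Hu\|\ge\mu\|V^\top u\|/\sqrt{2T}\qquad\text{for all }u\in\mathbb R^T.
$$

By the Cauchy–Binet formula, some $j\times j$ minor of $V$ has modulus at least $T^{-j/2}$. Condition on the entries of $u$ outside the rows of this minor. The density of $V^\top u$ is then at most $(\sqrt T/2)^j$. It follows that $\Pr(\|V^\top u\|\le\tau)\le(\tau\sqrt T)^j$. Taking $\tau=\mathrm e^{-\beta\ell}/\sqrt T$ proves (13).

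*Step 2: a small net.* Put $\rho=8\ell/(\beta n)<1$. Let $\mathcal H$ consist of the polynomials

$$
h(z)=c(z)\,\varphi_{m,\rho}(z\mathrm e^{-\iota\theta_0}),\qquad
c\in\mathcal P_n,\quad c(\mathrm e^{\iota\theta_0})=1=\|c\|_\infty,\quad\theta_0\in[0,2\pi).
$$

Each has $\|h\|_\infty=1$. We claim that $\mathcal H$ contains a $6\mathrm e^{-4\ell}$-net, in the norm $\|\cdot\|_\infty$, with at most $\exp(\mathsf C_3\ell^2/\beta^2)$ elements.

By Bernstein's inequality,

$$
c(\mathrm e^{\iota(\theta_0+\theta)})=\sum_{i\ge0}b_i\frac{(n\theta)^i}{i!},\qquad|b_i|\le1.
$$

Let $Y=n\rho=8\ell/\beta$ and $J=\lceil\mathrm e^2Y\rceil$. For $|\theta|\le\rho$, the terms with $i\ge J$ sum in modulus to at most $\sum_{i\ge J}\mathrm e^{-i}\le2\mathrm e^{-4\ell}$.

Divide the range of $\theta_0$ into cells of diameter at most $\mathrm e^{-4\ell}/n'$. Divide the range of each $b_i$, $i<J$, into cells of diameter at most $\mathrm e^{-Y-4\ell}$. Since $n'\le T\le\mathrm e^\ell$, the number of product cells is at most

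$$
7n'\mathrm e^{4\ell}\big(16\,\mathrm e^{2Y+8\ell}\big)^J\le\exp(\mathsf C_3\ell^2/\beta^2).
$$

Take two elements of $\mathcal H$ whose parameters lie in one product cell, and rotate each so that its $\theta_0$ becomes $0$. The rotated polynomials differ by at most $5\mathrm e^{-4\ell}$ for $|\theta|\le\rho$. Elsewhere they differ by at most $4\mathrm e^{-4\ell}$, by (6). The mismatch between the two rotations adds at most $\mathrm e^{-4\ell}$, by Bernstein's inequality. One element from each occupied cell thus forms the required net.

*Step 3: all filters.* By (13), the lower bound on the distance holds throughout the net, except with probability

$$
\exp(\mathsf C_3\ell^2/\beta^2-\beta^2\nu\ell)\le\mathrm e^{-\ell}.
$$

Here we used $\nu\ge K\ell$.

Now let $\|c\|_2=1$, so that $\|c\|_\infty\ge1$. Divide $c$ by its value at a point of maximum modulus, and form the corresponding $h\in\mathcal H$. Neither this division nor filtering by the window increases the distance to the exogenous signals. Hence

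$$
\operatorname{dist}(c\star u,\mathcal S_{T-n})\ge\operatorname{dist}(h\star u,\mathcal S_{T'}).
$$

Approximating $h$ from the net, and using $\|u\|\le\sqrt T$ and (12), we obtain

$$
\gamma(u)\ge\frac{\mathrm e^{-(\pi/2+8\beta)\ell}}{\sqrt2\,T^{3/2}}-6\mathrm e^{-4\ell}.
$$

Since $T\le\mathrm e^{\ell/K}$, this is at least $\mathrm e^{-(\pi/2+\eta)\ell}$ for large $K$. ∎

### E. The Record Length

We can now state the two main results.

**Theorem 11.** There is an absolute constant $\mathsf C_4$ with the following property. Let $S$ satisfy Assumption 1, let $\kappa\ge n+5$, and let $L=\ln(1/\epsilon)\ge\mathsf C_4\ln(n\nu\kappa)$. Put $r=\min\{1,L/n\}$. Then

$$
\frac1{\mathsf C_4}\Big(n+\frac{N_S(r)}r\Big)\le T^\star\le\mathsf C_4\Big(n+\frac{N_S(r)}r\Big).
$$

*Proof.* For the upper bound, apply Theorem 9 with $r'=r/(2\mathsf C_2)$. The required length is at most an absolute multiple of $n+N_S(r)/r$. Since $nr\le L$, the input satisfies

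$$
\gamma(u)\ge\mathsf C_2^{-1}\mathrm e^{-L/2}\ge5\kappa^3\epsilon
$$

for large $\mathsf C_4$. Theorem 8 shows that the data are informative.

For the lower bound, Lemma 2 gives $\Sigma[z^n]\in\mathcal C_\kappa$, so Theorem 6 applies. Its first case gives $T^\star\ge\max\{n,\nu\}$. If $L\ge n/12$, then $N_S(r)/r\le12\nu$, and the bound follows.

Otherwise, put $\rho=12r=12L/n<1$. Every $T$ with $n\le T\le N_S(\rho)/(15\rho)$ satisfies $T\le n\nu$, and

$$
6\sqrt T\,\mathrm e^{-n\rho/6}+3T\mathrm e^{-15T\rho}\le9n\nu\,\mathrm e^{-2L}\le\epsilon.
$$

The third case of Theorem 6 then gives $T^\star>N_S(\rho)/(15\rho)\ge N_S(r)/(180r)$. ∎

**Remark 3.** Under the hypotheses of Theorem 11, and for $L\le n$, the record length has the following orders.

| Exogenous signals | Order of $T^\star$ |
|---|---|
| All sequences of period $\nu$ | $n+\nu$ |
| Lowest harmonics of period $Q$ ($S=S_Q$, $\nu$ odd) | $n+\min\{Q,\ n\nu/L\}$ |
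| Polynomials of degree less than $\nu$ | $n+n\nu/L$ |

The rank condition (4) assigns the same count to all three.

**Theorem 12.** For every $\eta\in(0,1)$ there is $K$ with the following property. Let $\kappa\ge n+5$, and suppose that

$$
K\ln(n\nu\kappa)\le L\le\min\{n,\nu\}/K.
$$

Then, with the maximum taken over all $S$ of order $\nu$ that satisfy Assumption 1,

$$
\Big(\frac\pi2-\eta\Big)\frac{n\nu}L\le\max_S\,T^\star(S,n,\kappa,\mathrm e^{-L})\le\Big(\frac\pi2+\eta\Big)\frac{n\nu}L.
$$

*Proof.* The hypotheses give $n\nu/L\ge K\max\{n,\nu\}$.

For the upper bound, take $T=\lfloor(\pi/2+\eta)n\nu/L\rfloor$. For large $K$, the number $\ell=n\nu/T$ satisfies

$$
L/3\le\ell\le\frac L{\pi/2+2\eta/3},
$$

and $\ln T\le\ln(n\nu)\le L/K$. Thus Theorem 10 applies with $\eta/3$ in place of $\eta$. For each $S$, it provides an input with

$$
\gamma(u)\ge\mathrm e^{-(1-\eta/7)L}\ge5\kappa^3\epsilon.
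$$

Theorem 8 shows that the data are informative.

For the lower bound, take

$$
Q=\Big\lfloor\frac{\pi n\nu}{2L+\ln(400n\nu)}\Big\rfloor. \tag{14}
$$

For large $K$ we have $\nu<Q\le n\nu$ and $Q-n\ge(\pi/2-\eta)n\nu/L$. Moreover, $10\alpha_Q\sqrt T\le\mathrm e^{-L}$ for every $T\le Q$. Lemma 2 and the second case of Theorem 6 give $T^\star(S_Q,n,\kappa,\mathrm e^{-L})>Q-n$. ∎

**Remark 4.** For $n$ even and $\nu$ odd, the period (14) also satisfies the hypotheses of Theorem 7 with $\varsigma=\mathrm e^{-L}$. In the regime of Theorem 12, the lower bound $(\pi/2-\eta)n\nu/L$ therefore holds under white noise as well, even if the plant is known to be one of two.

### F. Numerical Example

Return to $n=200$ and $\nu=101$, and let $S=S_{2000}$. By (6), $\|\varphi_Q\|_2\ge(n+1)^{-1/2}$. Lemma 4 then shows that every input of length at most $2000$ has

$$
\gamma(u)\le\alpha_Q\sqrt{201}<3.7\times10^{-6}.
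$$

Now take $s(z)=z^{101}-1$, which has the same order but evenly spread roots. Apply a unit impulse at $k=301$, with $T=603$. Filtering by $s$ gives $\operatorname{dist}(c\star u,\mathcal S_{T-n})\ge\|sc\|_2/2$. Each residue class modulo $101$ contains at most two coefficients of $c$, so $\|sc\|_2\ge\|c\|_2$. Hence

$$
\gamma(u)\ge\frac1{2\sqrt{603}}>0.02.
$$

With less than a third of the samples, the excitation level is more than five thousand times larger.

## V. Conclusion

With exact data, the rank condition of [1] charges one sample for each exosystem state. With noise, and under the hypotheses of Theorem 11, the cost is the largest density of the exosystem spectrum at resolution $\min\{1,\ln(1/\epsilon)/n\}$. In the regime of Theorem 12, the worst case is $\frac\pi2n\nu/\ln(1/\epsilon)$ to first order. No adaptive experiment or alternative design method can lower this count, and the kernel constraint suffices to attain it.

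Our upper bounds require one input, a measured state, and noise smaller than a fixed power of $1/(n\nu\kappa)$. We have not determined the record length for multivariable plants, for input-output data, or for larger noise. The sharp constant for an individual exosystem, such as a Jordan block, also remains to be found.

## Appendix

### A. A Peak Polynomial

The next lemma is a variant of the interpolating certificates of [21]. We include a short proof.

**Lemma 13.** Let $0<r\le1$. Suppose that a point $z_0$ and the points of a finite set $\Lambda$ lie on the unit circle and are pairwise at angular distance at least $r$. Then there is a polynomial $g$ of degree at most $400/r$ with $g|_\Lambda=0$ and $g(z_0)=1=\|g\|_\infty$.

*Proof.* By rotation, assume that $z_0=1$. Put $m=\lceil4\pi/r\rceil$. By Lemma 1(3), evaluation on $\{1\}\cup\Lambda$ is a surjective map on $\mathcal P_{m-1}$, with smallest singular value at least $\sqrt{m/2}$. Hence there is $p\in\mathcal P_{m-1}$ with $p(1)=1$, $p|_\Lambda=0$ and $\|p\|_2^2\le2/m$. In particular, $\|p\|_\infty^2\le2$.

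The polynomial $p\bar p$ is real. So $|p\bar p(\mathrm e^{\iota\theta})|^2$ is an even trigonometric polynomial of degree at most $2m$. It is bounded by $4$ and equals $1$ at $\theta=0$. Bernstein's inequality gives

$$
|p\bar p(\mathrm e^{\iota\theta})|^2\le1+8m^2\theta^2. \tag{15}
$$

For $l\ge2$, let $q_l(z)=l^{-1}\sum_{i<l}z^i$. We claim that

$$
|q_l(\mathrm e^{\iota\theta})|^2\le(1+l^2\theta^2/80)^{-1},\qquad|\theta|\le\pi. \tag{16}
$$

For $l|\theta|\ge4$, this follows from $|q_l|\le\pi/(l|\theta|)$. For $l|\theta|\le4$, use $\cos t\le1-t^2/10$ on $[-4,4]$ to obtain

$$
|q_l|^2=l^{-2}\sum_{i,i'<l}\cos\big((i-i')\theta\big)\le1-\frac{(l^2-1)\theta^2}{60}\le1-\frac{l^2\theta^2}{80}.
$$

Take $g=p\,\bar p\,q_{26m}$. By (15) and (16), $\|g\|_\infty=1=g(1)$. Its degree is at most $28m\le400/r$. ∎

### B. The Two Plants in Theorem 7

Put $m=n/2$ and $\rho=\pi\nu/Q$. Write $\varphi_Q(\mathrm e^{\iota\theta})=\mathrm e^{\iota m\theta}g(\theta)$. Then $g$ is a real, even trigonometric polynomial of degree $m$. It decreases on $[0,\rho]$ from $g(0)=1$, and $|g|\le\alpha_Q\le1/4$ on $[\rho,\pi]$. Let $\theta_1\in(0,\rho]$ satisfy $g(\theta_1)=1/4$.

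Bernstein's inequality gives $g(\theta)\ge1-m^2\theta^2/2$, so $m\theta_1>1$. Hence $j=\lceil1/\theta_1\rceil$ satisfies $j\le m$ and $1\le j\theta_1\le1+\pi$. Define

$$
b^0=z^{m+j},\qquad b^1=z^{m+j}-2\varphi_Q.
$$

Then $W_0(1)=1$ and $W_1(1)=-1$. On the unit circle, $|W_0|=1$ and $|W_1|=|\mathrm e^{\iota j\theta}-2g(\theta)|\le3$.

*Lower bound on $|W_1|$.* The function $g$ is a positive multiple of a product of factors

$$
\cos\theta-\cos\vartheta=2\sin\frac{\vartheta-\theta}2\,\sin\frac{\vartheta+\theta}2,\qquad\rho<\vartheta<\pi.
$$

It is therefore log-concave on $[0,\theta_1]$, and $g(\theta)\ge4^{-\theta/\theta_1}$ there. By symmetry, three ranges of $\theta$ need to be checked.

- On $[0,\theta_1/4]$ we have $2g\ge\sqrt2$, so $|W_1|\ge\sqrt2-1$.
- On $[\theta_1/4,\theta_1]$ we have $g>0$ and $1/4\le j\theta\le1+\pi$. So $|W_1|$ is at least the distance from $\mathrm e^{\iota j\theta}$ to the positive real axis, which is at least $\sin(1/4)$.
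- On $[\theta_1,\pi]$ we have $|2g|\le1/2$, so $|W_1|\ge1/2$.

In each case $|W_1|\ge1/5$.

*Membership of $\mathcal C_\kappa$.* Condition (C1) holds by Lemma 2. For (C2), let $W$ be either transfer function. We use a low-gain tuning regulator in the manner of [32]:

$$
u=-\tau R(z)e,\qquad R(z)=\sum_{\lambda\in\lambda(S)}\frac\lambda{W(\lambda)(z-\lambda)},\qquad\tau>0.
$$

The function $R$ is real and strictly proper, with denominator $s$. So this law has the form (3), with $K_x=0$.

On $|z|\ge1$, the function $WR$ differs from $\sum_\lambda\lambda/(z-\lambda)$ by a bounded function, and $\operatorname{Re}\big(\lambda/(z-\lambda)\big)\ge-1/2$. For small $\tau$ we therefore have

$$
\operatorname{Re}(1+\tau WR)\ge1/2\qquad\text{for }|z|\ge1,\ z\notin\lambda(S).
$$

The closed-loop characteristic polynomial is $z^ns(1+\tau WR)$. It does not vanish at these points. It does not vanish on $\lambda(S)$ either, because $WR$ has simple poles there. Hence (O1) holds.

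Finally,

$$
u=-\frac1W\cdot\frac{\tau WR}{1+\tau WR}\,\big(d_e+C(zI-A)^{-1}d_x\big).
$$

The middle factor has modulus at most $1$ on the unit circle, by the bound on the real part. Also $|1/W|\le5$ and $\|C\|\le3$. The gain from $d$ to $\operatorname{col}(x,u)$ is thus at most $5(1+3n)\sqrt{n+1}+n\le30n^{3/2}$. This proves (C2). ∎
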